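# Integral multiflows in inner Eulerian networks under Karzanov's condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a min-max formula and a deterministic strongly polynomial time algorithm for the maximum integral edge-capacitated multiflow problem in inner Eulerian networks, for every commodity graph that satisfies Karzanov's anticlique condition. Rounding is counted as an arithmetic operation. The problem is NP-hard for every other commodity graph, so this completes its classification. Under the same condition, the algorithm finds a maximum half-integral multiflow in any network with integral edge-capacities.

## 1 Introduction

We are given an undirected graph with integral edge-capacities, a set $A$ of terminals, and a graph $H$ on $A$, the commodity graph. The task is to pack as many paths as possible between terminals adjacent in $H$. For complete $H$, Pap [18] showed that the integral and half-integral problems are solvable in strongly polynomial time, even with node-capacities. In that case the linear program has a half-integral optimum, and parity matters only for the integral problem.

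This changes already for $H=K_2+K_3$, the disjoint union of an edge and a triangle. The linear program may have no half-integral optimum, so the half-integral problem is itself a proper integer program. After doubling the capacities, it becomes a special case of the integral problem in *inner Eulerian* networks, where the total capacity at every non-terminal is even.

Karzanov [12] introduced a condition (P) on $H$, recalled below, without which the inner Eulerian problem is NP-hard. Lomonosov [15] pointed out that the cases satisfying (P) are open, apart from those governed by cuts. He proved a non-constructive min-max theorem for $H=K_2+K_r$ and left the algorithmic question open even there. We settle all of these cases.

**Theorem 1.1.** *There is a deterministic algorithm that, given an inner Eulerian network and a commodity graph $H$ with property (P), finds a maximum integral multiflow. It runs in strongly polynomial time when rounding down is counted as an arithmetic operation.*

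Here $H$ is part of the input. The corresponding min-max formula is Theorem 3.2. The problem contains both Mader's edge-disjoint paths problem [17] and the problem solved by Karzanov and Lomonosov [14].

We follow the plan of [18]: determine regions by linear programming, solve small instances by matroid parity, and remove large capacities by a proximity lemma. Each step needs a different argument here.

- The structure of $H$ need not have a linear representation. We use regions to make a local representation sufficient.
- The resulting parity instance has indeterminate entries, so the known deterministic algorithms for linear matroid parity do not apply directly. We solve it by a sequence of ordinary matching computations.
- We derive the proximity lemma from the quarter-integrality of the linear program.

## 2 Definitions

Let $G=(V,E)$ be a loopless graph, let $A\subseteq V$ and $c\in\mathbb N^E$, and let $H$ be a simple graph on $A$. By subdividing edges, we assume that no edge of $G$ joins two terminals. As in [18], an *$A$-path* has two distinct ends in $A$ and no internal node in $A$. It is an *$H$-path* if its ends are adjacent in $H$.

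A *multiflow* $x$ assigns non-negative weights to the $H$-paths so that the load $\hat x(e):=\sum_{P\ni e}x(P)$ is at most $c(e)$ on every edge. Its *size* $|x|$ is the sum of the weights. Let $\nu^*(c)$ be the maximum size of a multiflow, and $\nu(c)$ that of an integral multiflow. The network is inner Eulerian if $h(v):=\frac12c(\delta(v))$ is an integer for all $v\in V-A$. The *expanded graph* has $c(e)$ parallel copies of each edge $e$, each of capacity one.

Strongly polynomial time is meant as in [18, Section 3], with one difference: we allow rounding down a rational number. This is needed only in Section 7.

### 2.1 Karzanov's condition

An *anticlique* is an inclusionwise maximal stable set of $H$. The condition is:

**(P)** If three distinct anticliques $B,B',B''$ pairwise intersect, then $B\cap B'=B\cap B''=B'\cap B''$.

For example, $K_r+K_s$ satisfies (P). The following fact is known, see [15]. We include a proof for our convention on paths.

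**Claim 2.1.** *For every fixed $H$ violating (P), computing $\nu(c)$ in inner Eulerian networks is NP-hard.*

*Proof.* Name a violating triple so that there is a terminal $s\in (B\cap B')-B''$. Let $s'\in B''$ be adjacent to $s$. There are non-adjacent terminals $z\in B'\cap B''$ and $a\in B-B'$: take $a\in (B\cap B'')-B'$ if possible, and otherwise take $z\in B\cap B''$. Let $a'\in B'$ be adjacent to $a$. These five terminals are distinct. Among them, $z$ has no neighbour, and $s'$ is the only neighbour of $s$.

Take an instance of the NP-hard undirected integral two-commodity flow problem [3], with demands $d_1,d_2$. Attach $s,s'$ to the first source and sink by edges of capacity $d_1$, and attach $a,a'$ to the second pair by edges of capacity $d_2$. Join $z$ by a unit edge to every non-terminal of odd total capacity, and leave the other terminals isolated. The demands can be met if and only if $\nu(c)=d_1+d_2$. ∎

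### 2.2 Min-max results

Karzanov and Lomonosov [14] proved $\nu=\nu^*$ for inner Eulerian networks when the anticliques split into two families of pairwise disjoint sets. Mader's formula [17] concerns complete $H$ in an arbitrary network. This is also a case of our problem: add a terminal that is isolated in $H$, and join it to all odd non-terminals. Beyond Lomonosov's theorem [15], Vanetik [22] showed under (P) that the problem shares an optimal solution with an auxiliary "weak" problem.

Karzanov conjectured that (P) gives a quarter-integral optimum of the linear program. Hirai [7] proved the bound $1/24$ in a more general weighted setting, and a proof of the conjecture is presented in [23]. We use neither result, since the statement follows from our formula (Corollary 6.1).

### 2.3 Algorithmic results

The table concerns the integral problem in inner Eulerian networks.

| Commodity graph | Complexity |
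|---|---|
| two families of disjoint anticliques | polynomial [14, 4] |
| complete graph plus an isolated node | strongly polynomial [18, 11] |
| any $H$ with (P), for example $K_2+K_3$ | strongly polynomial with rounding (this paper) |
| any $H$ without (P) | NP-hard |

## 3 The min-max formula

From now on $H$ satisfies (P), and the network is inner Eulerian unless stated otherwise.

The *type* $\tau(a)$ of a terminal $a$ is the set of anticliques containing it. Fix the least prime $p$ with $p+1\ge|\tau(a)|$ for all $a$. Extend each distinct type by new private elements until it has exactly $p+1$ elements. The one-element subsets of types are called *atoms*.

**Claim 3.1.** *Two distinct types share at most one atom. If three distinct types pairwise intersect, then they have a common atom.*

*Proof.* Suppose two anticliques $B,B'$ contain both $a$ and $b$, and a third anticlique $B''$ contains $a$. Then $b\in B\cap B'=B\cap B''$. By symmetry, $\tau(a)=\tau(b)$.

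If the second assertion fails, then the three pairwise intersections of the types give three distinct, pairwise intersecting anticliques. By (P), a terminal in two of them lies in the third. This contradicts the first assertion. ∎

Thus every anticlique is the only one containing some set of at most two terminals. The anticliques can therefore be listed greedily, and $p=O(|A|^2)$.

Let $L$ consist of $0:=\emptyset$, the atoms and the types, ordered by inclusion. Their *ranks* $r$ are $0$, $1$ and $2$. The meet $x\wedge y$ is the intersection, and the join $x\vee y$ exists whenever $x,y$ have a common upper bound. The elements below a type form a copy of the subspace lattice of $GF(p)^2$. Terminals $a,b$ are adjacent in $H$ exactly when $\tau(a)\wedge\tau(b)=0$.

A *potential* is a map $\sigma:V\to L$ that agrees with $\tau$ on $A$. Potentials are ordered pointwise. For $Q\subseteq E$ put
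$$w(\sigma):=\sum_{v\in V-A}h(v)\,r(\sigma(v)),\qquad r_\sigma(Q):=\sum_{uv\in Q}c(uv)\,r(\sigma(u)\wedge\sigma(v)).$$

A *barrier* $\mathcal X$ consists of:

- a potential $\zeta$, which determines $E_0:=\{uv\in E:\zeta(u)\wedge\zeta(v)\ne0\}$;
- potentials $\sigma_1,\dots,\sigma_l\ge\zeta$ that have a common upper bound;
- disjoint sets $E_1,\dots,E_l\subseteq E-E_0$.

Its *deficiency* is
$$\mathrm{def}(\mathcal X):=c(E_0)-w(\zeta)+\sum_{i=1}^l\left\lceil\frac{r_{\sigma_i}(E_i)-w(\sigma_i)+w(\zeta)}2\right\rceil. \tag{1}$$

**Theorem 3.2.** *Suppose that $H$ satisfies (P), the network is inner Eulerian, and no edge joins two terminals. Then*
$$\nu(c)=\min_{\mathcal X}\left(\tfrac12c(\delta(A))-\mathrm{def}(\mathcal X)\right),$$
*where the minimum is over all barriers.*

We prove the upper bound in this section, and equality in Section 6.

### 3.1 Karzanov's theorem on frames

A *frame* is a connected bipartite graph with no isometric cycle of length at least six, whose edges can be oriented so that opposite edges of every 4-cycle point in opposite directions along that cycle.

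**Theorem 3.3** (Karzanov [13])**.** *Let $d$ be the path metric of a frame. Consider a graph with unit capacities whose non-terminals have even degree, and a map $\tau$ from its terminals to the nodes of the frame. Give a path between terminals $a,b$ the weight $d(\tau(a),\tau(b))$. Then the maximum weight of a fractional packing of such paths is attained by edge-disjoint paths. It equals the minimum of*
$$\mathrm{cost}(\sigma):=\sum_{uv\in E}d(\sigma(u),\sigma(v))$$
*over the maps $\sigma$ from $V$ to the nodes of the frame that extend $\tau$.*

This value is computable by linear programming. A minimizing $\sigma$ is found by fixing its values one node at a time. Optimal paths are found by repeatedly splitting off a pair of edges that preserves the value.

The Hasse diagram of $L$ has the metric
$$d(x,y)=r(x)+r(y)-2r(x\wedge y). \tag{2}$$
It is a frame. Indeed, the atoms form one colour class. Every 4-cycle consists of $0$, two atoms and a type, so the upward orientation works. Atoms are at distance two from each other, which excludes isometric cycles of length at least eight. By Claim 3.1 every 6-cycle contains $0$, and hence has a chord.

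### 3.2 Transversals

We work in the expanded graph. Call $Y\subseteq E$ a *transversal* if
$$r_\sigma(E-Y)\le w(\sigma)\quad\text{for every potential }\sigma. \tag{3}$$

**Lemma 3.4.** *We have $\nu=\frac12|\delta(A)|-\min|Y|$, with the minimum over transversals. From a minimum transversal one obtains $\nu$ edge-disjoint $H$-paths in time polynomial in the size of the expanded graph.*

*Proof.* For $Y\subseteq E$, construct $G_Y$ as follows. Delete each edge of $Y$, and join each of its non-terminal ends to a new terminal with $\tau=0$. Put $k:=|\delta(A)-Y|$. By (2), the cost of a potential $\sigma$ in $G_Y$ is
$$2k+2w(\sigma)-2r_\sigma(E-Y). \tag{4}$$
The potential that vanishes on $V-A$ costs $2k$. By Theorem 3.3, $Y$ is a transversal if and only if $G_Y$ has edge-disjoint paths of total weight $2k$.

By (2), such paths use all $k$ edges at $A$, and those with both ends in $A$ are $H$-paths. There are $k_0=2|Y|-|\delta(A)|+k$ new terminals. So at least $(k-k_0)/2=\frac12|\delta(A)|-|Y|$ of the paths are $H$-paths.

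Conversely, remove $\nu$ edge-disjoint $H$-paths from $G$. The remaining edges split into cycles avoiding $A$ and $\frac12|\delta(A)|-\nu$ trails that meet $A$ exactly at their ends. Let $Y$ contain the first edge of each trail. In $G_Y$, the $H$-paths and the trails give paths of total weight $4\nu+2|Y|=2k$. ∎

**Claim 3.5.** *For every barrier $\mathcal X$ and transversal $Y$, we have $\mathrm{def}(\mathcal X)\le|Y|$.*

*Proof.* Regard each edge of $E_0$ as a further set $E_i$ with $\sigma_i=\zeta$. Its rounded term equals one, so these terms replace $c(E_0)$ in (1). Put
$$n_i:=r_{\sigma_i}(E_i-Y)-w(\sigma_i)+w(\zeta),\qquad J:=\{i:n_i>0\}.$$
Let $\sigma$ be the join of $\zeta$ and the $\sigma_i$ with $i\in J$. Counting dimensions at each node gives $w(\sigma)-w(\zeta)\le\sum_{J}(w(\sigma_i)-w(\zeta))$. Also $\sum_Jr_{\sigma_i}(E_i-Y)\le r_\sigma(E-Y)\le w(\sigma)$. Hence $\sum_Jn_i\le w(\zeta)$. The $i$-th rounded term is at most $|E_i\cap Y|+\max(n_i,0)$, and the claim follows. ∎

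## 4 Matroid parity with indeterminates

This section is independent of multiflows. Let $R$ be a direct sum of $GF(p)$-spaces $R_j$ of dimension at most two, called *blocks*. A *flat* is a direct sum of $GF(p)$-subspaces of the blocks. We extend scalars to a field of rational functions, and write $\langle\cdot\rangle$ for the span.

A *generic vector* of a flat is a vector $\sum_i x_ib_i$, where the $x_i$ are indeterminates and the $b_i$ form a basis of the flat, each lying in one block. We consider two kinds of two-dimensional subspaces, or *lines*:

- a *split line* is spanned by two generic vectors;
- a *tied line* is the image of $\Phi=\sum_jx_j\varphi_j$, where the $\varphi_j:GF(p)^2\to R_j$ are linear maps.

Different generic vectors and tied lines use different indeterminates. A set $M$ of lines is a *matching* if $\dim\langle M\rangle=2|M|$.

**Theorem 4.1.** *A maximum matching in a family of split and tied lines can be found deterministically, in time polynomial in $p$, $\dim R$ and the number of lines.*

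For a tied line $e$ and $\xi\in GF(p)^2$, let $F_e(\xi)$ be the flat spanned by the vectors $\varphi_j\xi$. Let $F_e$ be the flat spanned by the images of the $\varphi_j$. Then $e\subseteq F_e$, and $F_e=F_e(\xi)+F_e(\xi')$ whenever $\xi,\xi'$ are independent.

### 4.1 Three tools

The theorem of Iwata and Murota [10] concerns matrices $(x_{ji}\varphi_{ji})$ with constant submatrices $\varphi_{ji}$ of size at most $2\times2$ and distinct indeterminates $x_{ji}$. If $C_i$ is the span of the $i$-th group of columns, then the rank equals
$$\min_{T\text{ flat}}\Big(\dim T+\sum_i\dim\big((C_i+T)/T\big)\Big). \tag{5}$$
Hirai and Iwamasa [9, Theorem 1.1 and Corollary 2.2] state this over any field, and compute the rank in deterministic polynomial time.

**Lemma 4.2.** *Let $S$ be spanned by tied lines and generic vectors, and let $e$ be a further tied line. Then $\dim S$ is computable in polynomial time, and:*

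1. *if $e\subseteq S$, then $F_e\subseteq S$;*
2. *if $\dim(S+e)=\dim S+1$, then $F_e\subseteq S+e$, or $F_e(\xi)\subseteq S$ for some nonzero $\xi\in GF(p)^2$.*

*Proof.* Replace each generic vector $\sum x_ib_i$ by the columns $\sum x_iz_i$ and $x_i'z_i+x_i''b_i$, where the $z_i$ span new one-dimensional blocks. Factoring out the latter columns restores the original configuration, up to renaming indeterminates. So we may assume that (5) applies.

Let $T$ attain (5) for $S+e$. We have
$$\dim(S+e)\le\dim(S+e+T)\le\dim(S+T)+\dim((e+T)/T).$$
The last expression is at most the value of (5), so equality holds throughout. In particular, $T\subseteq S+e$.

A vector $\Phi\xi$ lies in $T$ exactly when every $\varphi_j\xi$ does, and these conditions on $\xi$ have coefficients in $GF(p)$. If $e\subseteq T$, then $F_e\subseteq T\subseteq S+e$, as required in both cases. Otherwise we are in the second case, with $T\subseteq S$ and $\dim(e\cap T)=1$. This gives $\xi$. ∎

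All containments below are tested using this lemma, and $\xi$ is found by trying all $p+1$ directions. The next lemma is a standard exchange argument from Lovász' theory [16].

**Lemma 4.3.** *Let $M,N$ be matchings with $|M|=n$, and let $b$ be zero or a block vector outside $\langle M\rangle$. Within $M\cup N$ one can find either a matching of size $n+1$, or a matching $M'$ of size $n$ such that $\langle N\rangle\subseteq\langle M',b\rangle$, and $b\notin\langle M'\rangle$ if $b\ne0$.*

*Proof.* Suppose that some $g\in N$ is not contained in $\langle M,b\rangle$, and that $M+g$ is not a matching. Then $\dim\langle M+g\rangle=2n+1$, and a nonzero $b$ lies outside this span. The unique linear dependence in $M+g$ involves some $f\in M-N$. Replace $M$ by $M+g-f$ and repeat. Each step increases $|M\cap N|$. ∎

A family of split lines is handled by a graph $\Gamma$, in the manner of Tong, Lawler and Vazirani [21]. It has three kinds of nodes:

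- one *point* for each one-dimensional subspace of each block;
- $p-1$ *absorbers* for each two-dimensional block, adjacent to its $p+1$ points;
- two adjacent *wires* for each line, one for each generic vector, each adjacent to all points in its flat.

Write $\mu(\Gamma)$ for the matching number of $\Gamma$.

**Lemma 4.4.** *The maximum size of a matching of split lines is $\mu(\Gamma)$ minus the total number of lines and absorbers. Such a matching can be found in polynomial time.*

*Proof.* By multilinearity and specialization, generic vectors are independent exactly when they can be assigned to distinct points of their flats, with at most two in any block. So a matching of lines gives a matching of $\Gamma$ of the stated size.

Conversely, all absorbers can be covered simultaneously, so Edmonds' algorithm [1] finds a maximum matching of $\Gamma$ that covers them. At most two points of each block are then matched to wires. A line accounts for two matching edges if both its wires are matched to points, and for at most one otherwise. ∎

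### 4.2 Relaxing the tied lines

Let $\mathcal M$ be a nonempty family of matchings of size $n$. A tied line is *dead* if every member of $\mathcal M$ spans it, and *live* otherwise. Let $D$ be the set of dead lines. Put $\mathcal M_e:=\mathcal M$ for dead $e$, and $\mathcal M_e:=\{M\in\mathcal M:e\notin M\}$ for live $e$. Define
$$\Xi_e:=\{\xi\in GF(p)^2:F_e(\xi)\subseteq\langle M\rangle\text{ for all }M\in\mathcal M_e\},$$
$$K:=\sum_{e\in D}\sum_{\xi\in\Xi_e}F_e(\xi),\qquad U:=\langle D\rangle+K.$$
Each $\Xi_e$ is a subspace, of dimension at most one if $e$ is live. Every member of $\mathcal M$ spans $U$.

The *relaxation* $\bar e$ of a tied line $e$ is a split line. Its two flats are $F_e(\xi)$ and $F_e$ if $\Xi_e=\langle\xi\rangle$ is one-dimensional. Otherwise both are $F_e$.

**Lemma 4.5.** *Suppose that a matching of size $n+1$ is given after all tied lines are relaxed. Then one can find, among the original lines, either a matching of size $n+1$ or a matching of size $n$ that does not span $U$. The time is polynomial in $|\mathcal M|$ and the parameters of Theorem 4.1.*

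*Proof.* We restore the tied lines one at a time. Throughout, $D$, $K$ and the $\Xi_e$ stay fixed, while spans of lines, including $U$, refer to their current form. Since $e$ is a specialization of $\bar e$, every $M\in\mathcal M$ is a matching at every stage. For the same reason, a block vector outside the original $\langle M\rangle$ stays outside it.

Call a matching $N$ *excessive* if $\dim(\langle N\rangle+U)>2n$. Applying Lemma 4.3 with $M\in\mathcal M$ and $b=0$ shows:

(∗) An excessive matching yields a matching of size $n+1$, or one of size $n$ that does not span $U$.

We start with an excessive matching. By (∗), it suffices to maintain one when a line $\bar e$ is replaced by $e$.

**Case 1: $e$ is live.** The replacement does not change $U$. Apply (∗).

If the result has size $n$, it fails to span one of the generators $u$ of $U$. We choose $u$ to be a block vector of $K$, a defining generic vector of a relaxed dead line, or a vector $\Phi\xi$ of a tied dead line with $\xi$ constant. Add to the family, and to this matching, a temporary line $\langle u,z\rangle$, where $z$ spans a new block. Lemma 4.2 still applies, because $u$ shares indeterminates with at most one line, and is redundant in any span containing that line.

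So in either event we have a matching of size $n+1$. It suffices to find such a matching after restoring $e$, since deleting the temporary line then leaves an excessive matching. We may assume that our matching is $N+\bar e$, and that $N+e$ is not a matching.

We have $\dim(\langle N\rangle+F_e)\ge2n+2$. Lemma 4.2 therefore gives $\xi\ne0$ with $F_e(\xi)\subseteq\langle N\rangle$. Here $\xi\notin\Xi_e$, since otherwise $\bar e$ would meet $\langle N\rangle$ nontrivially. Hence some $M\in\mathcal M$ with $e\notin M$ fails to span a block vector $b\in F_e(\xi)$.

Apply Lemma 4.3 to $M,N,b$. Unless we are done, it gives $M'$ such that $S:=\langle M',b\rangle$ has dimension $2n+1$ and contains $\langle N\rangle$. Thus $F_e\not\subseteq S$.

If $M'+e$ were not a matching, Lemma 4.2 would leave two possibilities:

- $F_e\subseteq\langle M'\rangle+e$. This space contains $b$, so it equals $S$.
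- $F_e(\xi')\subseteq\langle M'\rangle$ for some $\xi'\ne0$. As $b\notin\langle M'\rangle$, the vectors $\xi,\xi'$ are independent, and $F_e=F_e(\xi)+F_e(\xi')\subseteq S$.

Both contradict $F_e\not\subseteq S$. So $M'+e$ is a matching of size $n+1$.

**Case 2: $e$ is dead.** Since $\bar e\subseteq U$, we may assume that the excessive matching $N$ does not contain $\bar e$. Put
$$S=S(N):=\langle N\cup(D-e)\rangle+K.$$
Then $\dim(S+\bar e)>2n$, and we may assume $\dim(S+e)\le2n$. If $e\subseteq S$, Lemma 4.2 would give $\bar e\subseteq S$. So $e$ raises the dimension of $S$ by one, and $\bar e$ raises it by two. By Lemma 4.2 there is $\xi\ne0$ with
$$\dim S=2n-1,\qquad\dim(S+e)=2n,\qquad F_e(\xi)\subseteq S. \tag{6}$$
Moreover $\Xi_e=0$, since otherwise $\bar e$ would meet $K\subseteq S$ nontrivially. Fix $M\in\mathcal M$ that does not span $F_e(\xi)$.

We move $N$ towards $M$ while maintaining (6). By (6), $\langle M\rangle\ne S+e$, so some $g\in M$ is not contained in $S+e$. If $N+g$ is a matching, then it is excessive and we stop.

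Otherwise $S^+:=S+g$ has dimension $2n$, and $e\not\subseteq S^+$. The unique dependence in $N+g$ involves some $f\in N-M$. Put $N':=N+g-f$ and $S':=S(N')$. Then $S'$ has codimension at most one in $S^+$. If $N'$ is excessive, we stop. If not, then $\dim S'=2n-1$ and $\dim(S'+e)=2n$.

We claim that $F_e(\xi)\subseteq S'$. Suppose not, so that $S^+=S'+F_e(\xi)$, and apply Lemma 4.2 to $S'$.

- If $F_e\subseteq S'+e$, then $S^+=S'+e$.
- If $F_e(\xi')\subseteq S'$ for some $\xi'\ne0$, then $\xi,\xi'$ are independent, and $F_e\subseteq S^+$.

Both contradict $e\not\subseteq S^+$. Thus $N'$ satisfies (6), and $|N'\cap M|>|N\cap M|$. After at most $n+1$ steps we stop with an excessive matching. ∎

*Proof of Theorem 4.1.* Given a matching $M$ of size $n$, start with $\mathcal M=\{M\}$. Solve the relaxed instance by Lemma 4.4. If its optimum is $n$, then $M$ is maximum.

Otherwise Lemma 4.5 gives a larger matching, or a matching of size $n$ that does not span $U$. In the latter case, add it to $\mathcal M$ and repeat. Each addition makes a dead line live, or decreases $\dim\Xi_e$ for a dead line $e$. Between augmentations, this happens at most three times per line. ∎

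## 5 Regions

We return to the expanded graph. Fix a potential $\rho$ of minimum cost. Its level sets are our *regions*. The next lemma lets us restrict attention, in each region, to the subspace lattice below the value of $\rho$. The operation in its proof is a variant of Hirai's fractional join [8].

**Lemma 5.1.** *For every potential $\sigma$, we have $\mathrm{cost}(\sigma\wedge\rho)\le\mathrm{cost}(\sigma)$. Consequently, it suffices to require (3) for $\sigma\le\rho$.*

*Proof.* Let $x$ be an atom outside a type $y$. By Claim 3.1, at most one type contains $x$ and meets $y$. Call it the *bridge*, if it exists. For $x,y\in L$ define $x\triangleleft y$ by the first applicable rule:

- $x\vee y$, if this join exists;
- if $x$ is an atom and $y$ is a type, the bridge, or $0$ if there is no bridge;
- $x$ otherwise.

We claim that
$$2d(x\wedge y,x'\wedge y')+d(x\triangleleft y,x'\triangleleft y')+d(y\triangleleft x,y'\triangleleft x')\le2d(x,x')+2d(y,y'). \tag{7}$$
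By symmetry and the triangle inequality, we may assume that $y'=y$ and that $x'$ covers $x$. The three distances on the left are then as follows.

| $y$ | Case | Distances |
|---|---|---|
| $0$ | all | $0,1,1$ |
| atom | $y\le x'$ and $y\ne x$ | $1,0,0$ |
| atom | $y=x$; or $x=0$, $x'\ne y$ and $x'\vee y$ exists | $0,1,1$ |
| atom | $x\vee y$ exists, but $x'\vee y$ does not | $0,2,0$ |
| atom | $x\vee y$ does not exist | $0,1,1$ |
| type | $x'\wedge y\ne x\wedge y$ | $1,0,0$ |
| type | $x'\wedge y=x\wedge y$ | $0,2,0$ |

This proves (7). Summing over the edges gives
$$2\,\mathrm{cost}(\sigma\wedge\rho)+\mathrm{cost}(\sigma\triangleleft\rho)+\mathrm{cost}(\rho\triangleleft\sigma)\le2\,\mathrm{cost}(\sigma)+2\,\mathrm{cost}(\rho).$$
The operations are idempotent, so all these maps are potentials. The first assertion now follows from the minimality of $\rho$.

By (4) for the empty set,
$$w(\sigma)-r_\sigma(E-Y)=\tfrac12\mathrm{cost}(\sigma)-|\delta(A)|+r_\sigma(Y).$$
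No term on the right increases when $\sigma$ is replaced by $\sigma\wedge\rho$. ∎

We now build a parity instance. As in Schrijver's representation of Mader's problem [19], nodes carry spaces of dimension at most two.

For $y\in L$ let $W_y:=GF(p)^{r(y)}$, and identify its subspaces with the elements below $y$. For $x\le y$, fix an injection $W_x\to W_y$ with image $x$, using the identity if $x=y$. Give each non-terminal $v$ exactly $h(v)$ blocks, each a copy of $W_{\rho(v)}$.

For an edge $e=uv$, put $x:=\rho(u)\wedge\rho(v)$ and write $GF(p)^2=W_x\oplus GF(p)^{2-r(x)}$. Map the first summand by the fixed injections into every block of each non-terminal end of $e$. Map each coordinate of the second summand to a new one-dimensional *private* block. Using a separate indeterminate for each block, we obtain a line, also denoted by $e$. It is tied if $r(x)=2$, and we regard it as split otherwise.

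**Lemma 5.2.** *A set $Y\subseteq E$ is a transversal if and only if the lines of $E-Y$ form a matching.*

*Proof.* By (5), these lines form a matching if and only if
$$\sum_{e\in E-Y}\dim(e\cap T)\le\dim T\quad\text{for every flat }T.$$
A private block in $T$ adds one to the right side and at most one to the left, so we may omit these blocks. Replacing the subspaces of $T$ in the blocks of a node by their intersection leaves the left side unchanged.

The remaining flats correspond to the potentials $\sigma\le\rho$, and for them the inequality is (3). Lemma 5.1 completes the proof. ∎

Theorem 4.1 and Lemmas 3.4 and 5.2 give the following.

**Corollary 5.3.** *Under (P), a maximum integral multiflow in an inner Eulerian network can be found in time polynomial in $|V|+|E|+c(E)$.*

## 6 Proof of the min-max formula

We obtain a barrier from a canonical dual solution, so that parallel edges are treated alike. The same device is used in [20, 18].

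*Proof of Theorem 3.2.* Let $y$ be the minimum size of a transversal in the expanded graph. By Lemma 3.4 and Claim 3.5, we need a barrier with deficiency at least $y$.

In the instance of Section 5, let $\mathcal M$ be the family of all maximum matchings. By Lemma 4.5, relaxing the tied lines does not change the optimum. Parallel copies of an edge have the same $\Xi_e$, and hence the same relaxation.

Let $\Gamma$ be the graph of the relaxed instance, $\Pi$ its set of points, and $I$ its set of wires and absorbers. Lemmas 4.4 and 5.2 give $y=|I|-\mu(\Gamma)$. Delete each private point together with its only neighbour. Each deletion lowers both $|I|$ and $\mu(\Gamma)$ by one, so the equation remains true.

By the Gallai–Edmonds theorem [19], there is a set $X$, invariant under all automorphisms of $\Gamma$, such that $\mu(\Gamma)=|X|+\sum_C\lfloor|C|/2\rfloor$. Here $C$ runs over the components of $\Gamma-X$. Therefore
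$$y=-|X\cap\Pi|+\sum_C\left\lceil\frac{|C\cap I|-|C\cap\Pi|}2\right\rceil. \tag{8}$$
Permuting the blocks of a node, the absorbers of a block, or the copies of an edge gives an automorphism.

Call $C$ *large* if it contains both a wire and a point. For a non-terminal $v$, choose one of its blocks. Let $\zeta(v)$ be the span of its points in $X$. For large $C$, let $\sigma_C(v)$ be the span of its points in $X\cup C$. These values do not depend on the block, because permuting blocks fixes every wire and hence fixes $C$. Put both values equal to $0$ if $h(v)=0$. We obtain potentials $\zeta\le\sigma_C\le\rho$.

Consider an edge $e=uv\notin E_0$. Each of its wires has a neighbouring point outside $X$. So its wires outside $X$, if any, lie in one large component $C$. This component is the same for all copies of $e$. Let $E_C$ be the set of edges assigned to $C$ in this way.

All points adjacent to a wire in $C$ lie in $X\cup C$. Hence each copy of $e$ has at most $r(\sigma_C(u)\wedge\sigma_C(v))$ wires in $C$. The edges of $E_C$ thus contribute at most $r_{\sigma_C}(E_C)$ to the numerator of $C$ in (8).

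A copy of an edge of $E_0$ has at most two wires outside $X$, and they lie in one component. Omitting all these wires decreases (8) by at most $c(E_0)$.

It remains to account for the blocks. Consider a block of $v$ with $j$ points in $X$, and put $z:=\min(j,2)=r(\zeta(v))$. We replace its contribution to (8) by $-z$ outside the sum, by $z-r(\sigma_C(v))$ in the numerator of each large $C$, and by zero in the other numerators. This does not decrease the expression:

- Suppose no absorber of the block is outside $X$. Then $-j\le-z$, and each large $C$ contains at least $r(\sigma_C(v))-z$ of its points.
- Suppose its absorbers are outside $X$ and $j=p+1$. They are isolated in $\Gamma-X$, and the total contribution is $-(p+1)+(p-1)=-z$.
- Suppose its absorbers are outside $X$ and $j\le p$. They lie in one component with the remaining points, and contribute $j-2$ to its numerator together with these points. If $j\le2$, this is at most the new contribution. If $j>2$, removing it lowers the rounded term by at most $j-2$, and replacing $-j$ by $-2$ compensates for this.

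After these changes, the components that are not large contribute zero. We obtain
$$y\le c(E_0)-w(\zeta)+\sum_{C\text{ large}}\left\lceil\frac{r_{\sigma_C}(E_C)-w(\sigma_C)+w(\zeta)}2\right\rceil,$$
as required. ∎

**Corollary 6.1.** *Under (P), we have $\nu(2c)=2\nu^*(c)$ for inner Eulerian $c$. Hence $\nu(4c)=4\nu^*(c)$ for every $c\in\mathbb N^E$.*

*Proof.* For the capacities $2c$, every numerator in (1) is even. An optimal barrier for $2c$ therefore shows that $\nu(2kc)\le k\,\nu(2c)$ for all positive integers $k$. For a suitable $k$, the left side equals $2k\nu^*(c)$. ∎

## 7 A strongly polynomial time algorithm

Following Gerards [6] and Pap [18], we fix most of the flow in advance. Put $q:=|A|^2|E|$. By decomposing the flow between each pair of terminals into paths, every multiflow can be replaced by one of the same size that uses at most $q$ paths. This preserves integrality.

Let $x$ be a maximum fractional multiflow with at most $q$ paths. Define
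$$\beta:=12|E|(q+1),\qquad z(P):=4\left\lfloor\tfrac14\max(x(P)-\beta,0)\right\rfloor.$$

**Lemma 7.1** (Proximity Lemma)**.** *Under (P), we have $\nu(c)=|z|+\nu(c-\hat z)$.*

*Proof.* The inequality $\ge$ is clear. For the converse, take a maximum integral multiflow with at most $q$ paths. Write it as $y'+y''$, where the entries of $y'$ are non-negative multiples of four and $0\le y''\le3$. Put $c':=4\lfloor(c-\hat y'')/4\rfloor$. Then $y'$ is feasible for $c'$, so
$$\nu(c)\le|y''|+\nu^*(c'),\qquad0\le c-c'\le3q+3. \tag{9}$$
On every edge used by $z$, we have $c-\hat z\ge\beta$. Thus $c'':=c'-\hat z$ is non-negative, and it is divisible by four. We claim that
$$\nu^*(c'')\ge\nu^*(c')-|z|. \tag{10}$$

The dual polyhedron is $\{\ell\in\mathbb R_+^E:\ell(P)\ge1\text{ for all $H$-paths }P\}$. Let $\ell$ be a vertex of it with $\ell\cdot c''=\nu^*(c'')$. Then $\ell\le1$. By Corollary 6.1, every finite optimum of an integral objective over this polyhedron is a multiple of $\frac14$. The theorem of Edmonds and Giles [2] therefore shows that $4\ell$ is integral.

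If $\ell(P)=1$ for all paths used by $z$, then $\ell\cdot c''=\ell\cdot c'-|z|$, and (10) follows. Otherwise some path has $\ell(P)\ge\frac54$ and $x(P)-z(P)\ge\beta$. In that case
$$\ell\cdot(c-\hat z)\ge\sum_P(x(P)-z(P))\,\ell(P)\ge\nu^*(c)-|z|+\beta/4.$$
By (9), $\ell\cdot(c-c')\le\beta/4$, and (10) follows again.

Finally, $c''+\hat y''\le c-\hat z$. Corollary 6.1, (10) and (9) give
$$\nu(c-\hat z)\ge|y''|+\nu^*(c'')\ge\nu(c)-|z|.$$
This proves the lemma. ∎

*Proof of Theorem 1.1.* The arc-flow formulation of the fractional problem has polynomial size and a $0,\pm1$ constraint matrix. So $x$ can be found in strongly polynomial time [5]. Compute $z$ by rounding.

The capacities $c-\hat z$ are inner Eulerian. Every multiflow for them has size at most $|x|-|z|\le\gamma:=q(\beta+4)$. Replace each of these capacities that exceeds $\gamma+1$ by $\gamma$ or $\gamma+1$, preserving its parity. The optimum is unchanged, and the network remains inner Eulerian.

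Corollary 5.3 solves this instance in time polynomial in $|V|+|E|$. By Lemma 7.1, adding $z$ gives a maximum integral multiflow. ∎

Applying Theorem 1.1 to $2c$ gives the half-integral version.

**Corollary 7.2.** *Under (P), a maximum half-integral multiflow for arbitrary integral edge-capacities can be found in strongly polynomial time, with rounding allowed.*

## 8 Conclusion

Unless P = NP, the maximum integral multiflow problem in inner Eulerian networks is polynomial time solvable for a fixed commodity graph exactly when that graph satisfies (P).

The algorithm first reduces the capacities to polynomial size, using a fractional optimum. It then computes regions from a minimum cost potential, and solves the associated parity problem by matchings and rank computations. The paths are recovered by splitting off. Linear programming is needed for the fractional optimum, the regions and the splitting off, and we have not tried to optimize the running time. It remains open whether these three steps can be made combinatorial for all $H$ with (P).

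## References

[1] J. Edmonds, *Paths, trees, and flowers*, Canad. J. Math. **17** (1965) 449–467.

[2] J. Edmonds, R. Giles, *A min-max relation for submodular functions on graphs*, Ann. Discrete Math. **1** (1977) 185–204.

[3] S. Even, A. Itai, A. Shamir, *On the complexity of timetable and multicommodity flow problems*, SIAM J. Comput. **5** (1976) 691–703.

[4] A. Frank, A.V. Karzanov, A. Sebő, *On integer multiflow maximization*, SIAM J. Discrete Math. **10** (1997) 158–170.

[5] A. Frank, É. Tardos, *An application of simultaneous diophantine approximation in combinatorial optimization*, Combinatorica **7** (1987) 49–65.

[6] A.M.H. Gerards, *Matching*, in: Network Models, Handbooks in Operations Research and Management Science 7, Elsevier, 1995.

[7] H. Hirai, *The maximum multiflow problems with bounded fractionality*, Math. Oper. Res. **39** (2014) 60–104.

[8] H. Hirai, *Discrete convexity and polynomial solvability in minimum 0-extension problems*, Math. Program. **155** (2016) 1–55.

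[9] H. Hirai, Y. Iwamasa, *A combinatorial algorithm for computing the rank of a generic partitioned matrix with $2\times2$ submatrices*, arXiv:2004.10443.

[10] S. Iwata, K. Murota, *A minimax theorem and a Dulmage–Mendelsohn type decomposition for a class of generic partitioned matrices*, SIAM J. Matrix Anal. Appl. **16** (1995) 719–734.

[11] S. Iwata, Y. Yokoi, *Combinatorial algorithms for edge-disjoint $T$-paths and integer free multiflow*, arXiv:1909.07919.

[12] A.V. Karzanov, *Polyhedra related to undirected multicommodity flows*, Linear Algebra Appl. **114/115** (1989) 293–328.

[13] A.V. Karzanov, *Minimum 0-extensions of graph metrics*, European J. Combin. **19** (1998) 71–101.

[14] A.V. Karzanov, M.V. Lomonosov, *Systems of flows in undirected networks* (Russian), in: Mathematical Programming, Institute for System Studies, Moscow, 1978, 59–66.

[15] M. Lomonosov, *On return path packing*, European J. Combin. **25** (2004) 35–53.

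[16] L. Lovász, *Matroid matching and some applications*, J. Combin. Theory Ser. B **28** (1980) 208–236.

[17] W. Mader, *Über die Maximalzahl kantendisjunkter A-Wege*, Arch. Math. **30** (1978) 325–336.

[18] G. Pap, *Strongly polynomial time solvability of integral and half-integral node-capacitated multiflow problems*, EGRES Technical Report TR-2008-12.

[19] A. Schrijver, *Combinatorial Optimization*, Springer, 2003.

[20] A. Sebő, L. Szegő, *The path-packing structure of graphs*, IPCO 2004, Lecture Notes in Comput. Sci. 3064, 256–270.

[21] P. Tong, E.L. Lawler, V.V. Vazirani, *Solving the weighted parity problem for gammoids by reduction to graphic matching*, in: Progress in Combinatorial Optimization, Academic Press, 1984, 363–374.

[22] N. Vanetik, *Path packing and a related optimization problem*, J. Comb. Optim. **17** (2009) 192–205.

[23] N. Vanetik, *On fractionality of the path packing problem*, arXiv:0809.3565.
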